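# How Much Does Order Matter? The Stage Complexity of Agent-by-agent Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trust region algorithms update each of $n$ agents once per stage, and A2PO showed experimentally that the order of these updates matters. We ask how much can be gained by choosing the order well. For conservative policy updates with exact advantages, we determine the worst-case number of stages needed to bring the sum of the agents' Nash gaps below a fixed tolerance. It is $\Theta(n^3)$ for a cyclic order, $\Theta(n^2)$ when agents are sorted once per stage, and $\Theta(n^{3/2})$ for the greedy, random and semi-greedy rules. Our main result is that no order does better. We construct a single game on which every sequence of permutations needs $\Omega(n^{3/2})$ stages, even if it is chosen with full knowledge of the game. In contrast, $O(n)$ stages suffice when an agent may be selected repeatedly within a stage. We also determine the optimal exponent for every $\ell_p$ norm of the gaps.

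## 1 Introduction

Trust region methods improve a policy through small steps that cannot decrease its return (Kakade & Langford, 2002). In cooperative multi-agent reinforcement learning (MARL), this guarantee can be kept by updating one agent at a time (Bertsekas, 2021; Kuba et al., 2022). Agent-by-agent Policy Optimization (A2PO; Wang et al., 2023) organizes training into *stages*. Each stage collects one rollout and updates every agent exactly once, correcting each advantage estimate for the preceding updates.

Wang et al. treat the order within a stage as a design choice. They propose a greedy rule modeled on Gauss–Southwell selection, and a semi-greedy rule that alternates random and greedy choices. Their implementation generates the whole order at once to save computation. They leave the theory of these rules open.

Classical Gauss–Southwell theory does not apply, because an agent that has had its turn is unavailable however much it could now gain. This raises the question studied here: ***how fast is the best order that updates every agent once per stage?*** Our contributions are as follows.

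1. **Rates for the selection rules.** The greedy and semi-greedy rules reach total Nash gap $\varepsilon$ in $O(n^{3/2}/\varepsilon^2)$ stages, independently of the number of actions.
2. **A lower bound for all orders.** The exponent $3/2$ cannot be improved by any rule, including a learned rule or one that plans the whole run in advance. The once-per-stage constraint therefore costs a factor of at least order $\sqrt n$.
3. **The cost of committing early.** Sorting the agents once per stage has exponent exactly $2$, and a fixed order has exponent exactly $3$.

## 2 Related Works

Kuba et al. (2022) prove asymptotic convergence to Nash equilibria under random permutations. Le & Ta (2026) give a sublinear rate for a KL-regularized sequential method, and their bound is the same for every order. Rates are also known for simultaneous policy gradient (Ding et al., 2022) and for greedily selected best responses (Song et al., 2022). These works do not compare orders under the once-per-stage constraint.

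In coordinate descent, random and greedy selection with repetition are analyzed by Nesterov (2012) and Nutini et al. (2015). Bounds valid for every sweep order appear in Beck & Tetruashvili (2013), and in Beck et al. (2015) for conditional gradient steps like ours. Our Prop. 1 adapts these standard arguments. On strongly convex problems, a cyclic order can be $n^2$ times slower than independent sampling (Sun & Ye, 2021), while random permutations match independent sampling (Li & Sun, 2026). We show that in cooperative games no choice of permutations matches it.

Lower bounds for arbitrary permutations are known for shuffled SGD (Cha et al., 2023), where the order acts on the summands of an objective. Our construction reveals useful actions one at a time, as chain constructions in optimization do (Carmon et al., 2020). It uses the scoring rule of Brier (1950) to break ties.

## 3 Agent Order in the Sequential Policy Update Scheme

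### 3.1 Problem Formulation

Consider a finite DEC-MDP with $n\ge2$ agents, states $\mathcal S$, a common reward with $|r|\le1$, and discount $\gamma\in[0,1)$. For a product policy $\boldsymbol\pi$ with advantage function $A^{\boldsymbol\pi}$, the *gap* of agent $i$ is

$$g_i=\max_s g_i(s),\qquad g_i(s)=\max_{a^i}\ \mathbb E_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}(\cdot|s)}A^{\boldsymbol\pi}(s,\boldsymbol a).$$

By the performance difference lemma, the most that agent $i$ can gain by deviating, over all starting states, lies between $g_i$ and $g_i/(1-\gamma)$. Thus $\|g\|_1$ measures the total Nash gap (NashConv), and $\|g\|_\infty$ measures the largest one.

The agent $i$ in position $k$ of a stage takes a conservative step:

$$\bar\pi^i(\cdot|s)=\big(1-\eta_kg_i(s)\big)\pi^i(\cdot|s)+\eta_kg_i(s)\,\mathbf 1_{a^*(s)}.\tag{1}$$

Here $a^*(s)$ attains $g_i(s)$, and all advantages are exact for the current joint policy. This is the error-free case of A2PO's off-policy correction. Among mixtures with weight $\alpha$, Eq. (1) maximizes the expected advantage minus $\alpha^2/(2\eta_k)$ at each state. We fix $0<\eta\le(1-\gamma)/2$ and any $\eta_1,\dots,\eta_n\in[\eta/2,\eta]$, which allows position-dependent steps as in A2PO's adaptive clipping.

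An *order rule* selects every agent once per stage. We consider five rules in particular.

- **Cyclic:** use $1,\dots,n$ in every stage.
- **Presorted:** sort by decreasing gap at the start of the stage.
- **Greedy:** select a remaining agent with the largest current gap.
- **Random:** select a remaining agent uniformly.
- **Semi-greedy:** act randomly at odd positions and greedily at even positions.

Let $\hat{\boldsymbol\pi}^0,\dots,\hat{\boldsymbol\pi}^n$ be the joint policies visited in a stage. For $p\in[1,\infty]$, let $T_{p,\varepsilon}$ be the number of initial stages in which all these policies satisfy $\|g\|_p>\varepsilon$.

### 3.2 Guarantees for the Selection Rules

In this subsection, $O(\cdot)$ hides only $|\mathcal S|$, $\gamma$ and $\eta$. We first record what standard arguments give.

**Proposition 1.** *Every order rule has $T_{p,\varepsilon}=O(n^{1+2/p}/\varepsilon^2)$, and the presorted rule has $T_{p,\varepsilon}=O(n^{2/p}/\varepsilon^2)$. If a stage instead consists of $n$ updates with repetition allowed, greedy selection has $T_{p,\varepsilon}=O(n^{2/p-1}/\varepsilon^2)$. For $p\le2$, uniform selection with repetition satisfies the same bound in expectation.*

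**Remark.** Suppose a stage improves the return by about $E$, and consider a typical moment among its first $m$ greedy updates. The waiting agents have total gap $O(n\sqrt{E/m})$, since otherwise those updates would have gained more. The agents already updated may have regained a total gap of order $m\sqrt{mE}$. The two terms balance at $m=\sqrt n$, which leads to the next theorem.

**Theorem 1 (Selection Rule Bound).** *Let*

$$a_p=\frac2p-\frac1{p+1}.$$

*The greedy and semi-greedy rules have $T_{p,\varepsilon}=O(n^{a_p}/\varepsilon^2)$. For $p\le2$, the same bound holds in expectation for every order rule that selects uniformly at odd positions.*

A2PO scores agents by expected absolute advantage rather than by gap. The second statement covers its semi-greedy rule with any score, including one computed only once per stage.

### 3.3 No Order Does Better

**Theorem 2 (Universal Lower Bound).** *There is $C=C(\eta)$ such that the following holds. Let $n\ge C$ and $p\in[1,\infty]$, and suppose that $K=n^{a_p}/\varepsilon^2$ satisfies*

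$$Cn\le K\le n^{2+1/(p+1)}/C.$$

*Then there are a one-state DEC-MDP and an initial policy for which every sequence of permutations has $T_{p,\varepsilon}\ge K/C$. The maximizing action in Eq. (1) is unique throughout these stages.*

For $p=1$, this matches Thm. 1 in both $n$ and $\varepsilon$ whenever $n^{-1/2}\lesssim\varepsilon\lesssim n^{1/4}$.

**Theorem 3 (Cyclic and Presorted Lower Bounds).** *With the same conventions, there are one-state instances with $T_{p,\varepsilon}\ge K/C$*

- *for the cyclic rule, if $K=n^{1+2/p}/\varepsilon^2$ lies in $[Cn,\,n^3/C]$;*
- *for the presorted rule, if $K=n^{2/p}/\varepsilon^2$ lies in $[Cn,\,n^2/C]$.*

Decreasing $\varepsilon$ can only increase $T_{p,\varepsilon}$. Hence the three rates in the abstract hold for every fixed $\varepsilon>0$. Tab. 1 summarizes the results, and all proofs are in Appx. A.

**Table 1.** The smallest exponent $a$ for which $\mathbb E\,T_{p,\varepsilon}=O(n^a/\varepsilon^2)$ holds on all instances.

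| Selection rule | $p=1$ | $p=2$ | General $p$ |
|---|---|---|---|
| Cyclic | $3$ | $2$ | $1+2/p$ |
| Presorted | $2$ | $1$ | $2/p$ |
| Random | $3/2$ | $2/3$ | $a_p$ for $p\le2$ |
| Greedy, semi-greedy | $3/2$ | $2/3$ | $a_p$ |
| **Best possible order** | $\mathbf{3/2}$ | $\mathbf{2/3}$ | $a_p$ |
| Greedy with repetition | $\le1$ | $\le0$ | $\le2/p-1$ |

## 4 A Game That Is Hard for Every Order

The game must keep large gaps on unavailable agents without knowing the order in advance. We achieve this by making each agent's best action a record of the order so far. With one state, the advantage is $r-\mathbb E_{\boldsymbol\pi}r$ for every $\gamma$.

**Blocks and Parameters.** Divide the positions into 16 consecutive *half-blocks* whose sizes differ by at most one, and pair these into 8 consecutive *blocks*. Block 7 is the *window*. An agent is *eligible* in stage $\tau\ge2$ if it was updated in blocks 1–6 of stage $\tau-1$. It has *rank* $\nu$ if it is the $\nu$-th eligible agent updated in stage $\tau$.

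Fix a sufficiently small absolute constant $\kappa$, and let $n\ge\kappa^{-2}$. Choose a base gap $\beta>0$ and bonuses $\ell_1\ge\ell_2\ge\dots\ge0$, with $\ell_\nu=0$ for $\nu>n/16$. Put

$$\delta=\beta+\ell_1,\qquad w=\beta\sum_{k\in\text{block }7}\eta_k,\qquad N=\lfloor\kappa/(\beta w)\rfloor.$$

We require

$$w\le\kappa,\qquad\delta\le\kappa w^2,\qquad\sum_\nu\ell_\nu^2\le\kappa^2n\beta^2,\qquad\ell_\nu-\ell_{\nu+1}\le\kappa\eta(\beta+\ell_\nu).\tag{2}$$

**Histories and Actions.** A *history* is a prefix of a concatenation of $N$ permutations. A *move* is a maximal run of updates by one agent. It has length one, or two if an agent closes one stage and opens the next. The *label* $b_v$ of move $v$ is the history up to and including its first update. The stage and block of a move are those of that update.

The actions of agent $j$ are a default $\bot$, a decoy $\star$, and all labels ending in $j$. For a move $v$, or its label, let $W(v)$ be the set of moves in the window of the previous stage. Let $\ell(v)=\ell_\nu$ if the mover is eligible with rank $\nu$, and $\ell(v)=0$ otherwise. Positive bonuses occur only in blocks 1–3.

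Each history $h$ has an *intended policy* $\boldsymbol\pi_h$. All agents start at $\bot$. At each update, the mover mixes in the label of its current move, with step size $\eta_k$ times that label's advantage. The *weight* $\alpha_v$ of a move is this step size, or $1-(1-\alpha)(1-\alpha')$ for a move with two steps $\alpha,\alpha'$. Set

$$x_v=\alpha_1+\dots+\alpha_v,\qquad\phi_v=1+x_{v-1}\ \ (v\ge1),\qquad\phi_0=0,\qquad\phi_{-1}=-1.$$

**Reward.** Consider a joint action without decoys. If its labels do not form a chain under the prefix order, the reward is $-1$. Otherwise, let $v>v'$ be the two largest elements among their move indices together with $0$ and $-1$. The reward is

$$r=\beta\phi_{v'}+\frac{\ell(v)}w\mathbf 1\{v'\in W(v)\}-\lambda\,\mathbf 1\{v,v'\text{ share a stage}\}(I-\bar I)+\theta\big(2\alpha_{v-1}\mathbf 1\{v'=v-1\}-\alpha_{v-1}^2\big).\tag{3}$$

Here $\lambda=120\delta/w^2$, $\theta=\eta^2\beta^3/10$ and $\alpha_0=1$. The indices $0$ and $-1$ belong to no stage, and only the first term is used if $v=0$.

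The variable $I$ indicates that some agent other than the two movers plays a label from their stage or the preceding one. Its centering $\bar I$ is the probability of that event under the intended policies just before move $v'$. Eq. (3) uses only weights of moves before $v$, and these are determined by $b_v$. Rewards and weights are therefore defined together by induction on history length.

The four terms have separate roles.

- The *base* term gives a new label an advantage of about $\beta$.
- The *bonus* raises an agent's gap for the next stage after its current turn has passed.
- The *suppression* term has mean zero but makes old labels unattractive.
- The *score* favors the label that reports the true history.

**Proposition 2 (Forced Dynamics).** *Under (2), these rewards lie in $[-1,1]$, and the following hold.*

*(a) For every history $hj$, the intended label is agent $j$'s unique best non-decoy action at $\boldsymbol\pi_h$. If $hj$ starts a move, its advantage lies in $[0.8,1.2]\cdot(\beta+\ell(hj))$. Otherwise it lies in $(0,1.2\beta]$.*

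*(b) From the end of the window of stage $\tau<N$ until its next update, every agent eligible in stage $\tau+1$ has gap at least $0.8\ell_\nu$, where $\nu$ is the next unassigned rank of that stage.*

**Decoys.** Choose slopes $z_j(v)\in[-\frac14,\frac14]$ that depend only on $j$ and $b_v$. After $t$ moves, define the *level*

$$\Lambda_j(t)=\sum_{v\le t,\ v\text{ not by }j}\alpha_vz_j(v).$$

We keep all levels in $[0,\frac14]$. Suppose only $j$ plays $\star$, and the others' labels form a chain with largest index $v$. The reward is then $\beta\phi_v+\Lambda_j(v-1)+z_j(v)$, or $0$ if there are no labels. All remaining rewards are $0$.

**Proposition 3 (Decoys).** *These rewards also lie in $[-1,1]$. At an intended policy, the advantage of $j$'s decoy lies in $[\Lambda_j,\Lambda_j+1.2\beta]$. If agents are selected only when their levels are zero, Eq. (1) produces the intended policies, with a unique maximizer at each update. Within one half-block, the level of any agent outside it can be moved by any prescribed amount of size at most $w/24$.*

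For Thm. 2, the first few eligible agents of each stage receive large decoy levels after their turns. They hold these levels until the bonuses for the next stage are in place.

## 5 Conclusion

For conservative updates, the semi-greedy rule has the best worst-case dependence on $n$ among all orders. Any further worst-case improvement must come from changing something else, such as allowing an agent to be selected twice in a stage.

The results concern Eq. (1) with exact advantages, and do not cover sampled PPO updates or full best responses. The hard games use exponentially many actions and a chosen initial policy. Two questions remain open: the optimal exponent for small action sets, and the optimal joint dependence on $n$ and $\varepsilon$ outside the range of Thm. 2.

## A Proofs

### A.1 A Useful Lemma

**Lemma 1.** *Let $L=4\eta/(1-\gamma)^2$. An update by agent $i$ changes each gap by at most $Lg_i$. Over any run, the squared gaps of the selected agents sum to at most $4|\mathcal S|/(\eta(1-\gamma))$.*

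*Proof.* Let $\bar P$ be the transition matrix after the update. The Bellman equations give

$$\bar V-V=\sum_{t\ge0}(\gamma\bar P)^t\,\eta_kg_i(\cdot)^2.$$

Thus $\sum_sV(s)$ increases by at least $\eta g_i^2/2$. Its range has length at most $2|\mathcal S|/(1-\gamma)$, which proves the second claim.

Since $g_i\le2/(1-\gamma)$, we also have $0\le\bar V-V\le Lg_i/2$. So the joint advantage changes by at most $Lg_i/2$. The distribution of the other agents' actions changes by at most $\eta g_i$ in total variation, and $A(s,\cdot)$ has oscillation at most $2/(1-\gamma)$. This contributes at most another $Lg_i/2$. $\square$

### A.2 Proofs of the Upper Bounds

In a given stage, let $d_k$ be the gap of the $k$-th agent at its turn, and let $E=\sum_kd_k^2$. We have

$$\varepsilon^2T_{p,\varepsilon}\le\sum_{\text{stages}}\min_k\|g(\hat{\boldsymbol\pi}^k)\|_p^2.$$

By Lemma 1, it suffices to bound each minimum by $O(n^aE)$, in expectation for the randomized claims.

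Call position $k$ *good* if the choice there is greedy, or if it is uniform and $p\le2$. At a good position, the gaps of the available agents satisfy

$$\|g_{\rm available}\|_p^2\le n^{2/p}\,\mathbb E[d_k^2\mid\text{past}].\tag{4}$$

This is immediate for a greedy choice. For a uniform choice it is the power mean inequality.

*Proof of Prop. 1.* By Lemma 1, the $k$-th agent began the stage with gap at most $d_k+L\sum_{l<k}d_l\le(1+L)\sqrt{nE}$. This gives the exponent $1+2/p$. For the presorted rule, $\|g(\hat{\boldsymbol\pi}^0)\|_p\le n^{1/p}d_1$. With repetition, all agents are always available, and we average (4) over the $n$ positions. $\square$

*Proof of Thm. 1.* Let $m=\lceil n^{1/(p+1)}/2\rceil$, so that $2m\le n$. At any position $k\le2m$, each agent already updated has gap at most $(1+L)\sqrt{2mE}$, by Lemma 1. If $k$ is good, then

$$\|g(\hat{\boldsymbol\pi}^{k-1})\|_p^2\le2n^{2/p}\,\mathbb E[d_k^2\mid\text{past}]+2(1+L)^2(2m)^{1+2/p}E.$$

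Average over $m$ good positions among the first $2m$. The resulting coefficient of $E$ is $O(n^{2/p}/m+m^{1+2/p})=O(n^{a_p})$. No expectation is needed when these positions are greedy. $\square$

### A.3 Proof of the Forced Dynamics

Here $O(\cdot)$ hides absolute constants only. Note that $w=\Theta(\eta\beta n)$.

Fix a history $h$ with $t$ moves, and an agent $j$. To sample from $\boldsymbol\pi_h$, let each move $v$ *succeed* independently with probability $\alpha_v$. Each agent plays the label of its last successful move, or $\bot$ if there is none.

Let $v_1>v_2$ be the two largest indices played by agents other than $j$, padded with $0$ and $-1$. Let $q(b)$ be the expected reward when $j$ plays $b$, and let $\bar r=\mathbb E_{\boldsymbol\pi_h}r$. Define

$$\rho_u=\prod_{u<v\le t,\ v\text{ not by }j}(1-\alpha_v),\qquad M=\beta\,\mathbb E\phi_{v_1},\qquad B(b)=\frac{\ell(b)}w\Pr(v_1\in W(b)).$$

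The quantity $M$ is nonnegative and nondecreasing in $t$.

Conditioned on the two largest indices $v>v'$, the remaining agents follow their policies from just before move $v'$. So the suppression term has mean zero under $\boldsymbol\pi_h$. It also has mean zero on the event that a label fixed for $j$ is one of the two longest. In particular, every label $b$ of $j$ that properly extends $b_t$ satisfies

$$q(b)=M+B(b)+S(b),\qquad|S(b)|\le\theta,\tag{5}$$

where $S(b)$ is the expected score and $b_0$ is the empty history.

**Step 1: The intended advantages.** We show by induction that a label $hj$ has advantage $\beta'+B(hj)$, where

$$\beta'\in[0.9,1.1]\beta,\qquad B(hj)\in[0.8,1.2]\,\ell(hj).$$

In a two-update move the bonus is zero, and the first step $\alpha$ multiplies the advantage by $1-\alpha$. The induction hypothesis therefore gives

$$0.4\eta(\beta+\ell(v))\le\alpha_v\le2.4\eta(\beta+\ell(v)).\tag{6}$$

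By (2) and Cauchy–Schwarz, $\sum_\nu\ell_\nu\le\kappa n\beta$ and $\delta\le2\kappa\beta\sqrt n$. We obtain the following facts.

- Each stage has total weight $O(w)$, and $\sum\alpha_v\ell(v)=O(\kappa\beta w)$ over the stage.
- A completed window has weight in $[0.9w,1.1w]$.
- In a completed stage, the moves in blocks 4–8 by agents other than $j$ have weight at least $w$.
- $\eta\delta^2=O(\kappa^2\beta w)$, and hence $\eta\delta=O(\kappa^2w)$.

By the third fact, $\rho_u$ decays by a factor $e^{-w}$ or less per completed stage. So if $f\ge0$ sums to at most $F$ in each stage, then

$$\sum_uf_u\rho_u=O(F/w).\tag{7}$$

Each agent has at most one move per stage. Thus $D_j:=\sum_{u\text{ by }j}\alpha_u\rho_u=O(\kappa)$. This quantity also bounds the probability that the last successful move belongs to $j$.

A move $t$ by another agent replaces $\mathbb E\phi_{v_1}$ by $(1-\alpha_t)\mathbb E\phi_{v_1}+\alpha_t(1+x_{t-1})$. A move by $j$ leaves it unchanged. It follows that $\mathbb E\phi_{v_1}=x_t-D_j$.

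Let $Y_t=\mathbb E\phi_{v'}$ under the full joint policy. If agent $i$ makes move $t$, conditioning on its success gives

$$x_t-Y_t=(1-\alpha_t)(x_{t-1}-Y_{t-1})+\alpha_t(1+D_i),$$

with $D_i$ evaluated before the move. Since $x_0-Y_0=1$, we get $x_t-Y_t=1+O(\kappa)$.

The expected bonus under $\boldsymbol\pi_h$ is at most $1.1\sum_v\alpha_v\rho_v\ell(v)=O(\kappa\beta)$, by (7). Also $\theta=O(\kappa\beta)$. Consequently, for every agent $j$,

$$M-\bar r=\beta(1+O(\kappa)).\tag{8}$$

Now suppose that $j$ is eligible in $b$, and that $W(b)$ is complete and lies in the current or previous stage. Then $j$ has no move in $W(b)$, and the total weight since the window began is $O(w)$. Hence

$$0.9w(1-O(w))\le\Pr(v_1\in W(b))\le1.1w.\tag{9}$$

Eqs. (5), (8) and (9) complete the induction. They also prove part (b). During stage $\tau+1$, use the label $hj$. During block 8 of stage $\tau$, use any extension of $h$ in which $j$ opens the next stage.

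Finally, $\beta|\phi_v|\le\beta(1+O(Nw))=O(\kappa)$. The other three terms of (3) are also $O(\kappa)$ by (2), so the rewards lie in $[-1,1]$.

It remains to prove uniqueness in part (a). An agent's own update does not change its values $q$, so we may assume that $hj$ starts a move. Let $\tau$ be its stage. Then move $t$ is not by $j$, and $j$ has not yet been updated in stage $\tau$. We have $S(hj)=\theta\alpha_t^2>0$, so

$$q(hj)>M+B(hj)\ge M.\tag{10}$$

**Step 2: Other labels extending $b_t$.** Let $b$ be such a label.

If $b$ lies in stage $\tau$, then $j$ has the same eligibility as in $hj$, and no smaller rank. If $b$ lies in a later stage, then $B(b)=0$. Indeed, a positive value would require the window of stage $\tau$ to have begun with $j$ already updated. In both cases $B(b)\le B(hj)$.

If the move preceding $b$ has a label other than $b_t$, nobody plays that label, and $S(b)\le0$. Otherwise, $b$ and $hj$ disagree on whether move $t$ has one update or two. Then $b$ records a weight $\alpha\ne\alpha_t$, and $S(b)=\theta\alpha_t^2-\theta(\alpha-\alpha_t)^2$. Thus $q(b)<q(hj)$.

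**Step 3: Old labels and the default.** Let $u$ be an earlier move of $j$, or let $u=-1$ for $\bot$. The base term has expectation $M-\beta R$, where

$$R=\mathbb E\big[(\phi_{v_1}-\phi_{\max(u,v_2)})\mathbf 1\{v_1>u\}\big]\ge0.$$

For the suppression term, we need only consider the event that $u<v_2$ and $v_1,v_2$ share a stage. This event has probability $O(w)$. There are two cases.

- If $u$ belongs to that stage or the preceding one, then $I=1$. Since $\bar I=O(w)$, the term is at most $-\lambda/2$.
- Otherwise, fixing $j$'s action lowers the mean of $I$ by at most $j$'s weight in two stages, which is $O(\eta\delta)$. The total contribution of this case is at most $O(\lambda\eta\delta w)=O(\kappa\beta)$.

*Suppose $u$ lies in block 8 of stage $\tau-1$.* Only the first case can occur, so the suppression term has nonpositive mean. The bonus vanishes, because $\ell(u)=0$ and $u$ follows the window $W(v)$ of every move $v\le t$. The event $v_1=t$ gives $R\ge\alpha_t\alpha_{t-1}$, so $\beta R>\theta$ by (6). Hence $q(b_u)<M$.

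*Suppose $u$ is any other old move.* The bonus contributes at most $1.1\delta\rho_u$ on the event that $u$ is the largest index. When $u$ is second, it contributes at most $\sum_{v:\,u\in W(v)}\alpha_v\ell(v)/w=O(\kappa\beta)$. Otherwise it contributes $O(\kappa\beta)$, by (7).

Some completed block 8 lies wholly after $u$, in the stage of $u$ or the next stage. Consider the event that exactly two of the other agents' moves after $u$ succeed, both in this block. By (6), its probability is at least

$$\rho_u\binom{\lfloor n/8\rfloor-3}{2}(0.4\eta\beta)^2\ge\rho_uw^2/20.$$

On this event the suppression term is at most $-\lambda/2$, so it contributes at most $-3\delta\rho_u$. Since $\delta\ge\beta$,

$$q(b_u)\le M-\beta(R+\rho_u)+O(\kappa\beta).\tag{11}$$

For $\bot$, the same bound holds without the term $\rho_u$.

Given $v_1$, the moves $v$ with $\phi_{v_1}-\frac12<\phi_v<\phi_{v_1}$ have total weight less than $\frac12$. With probability at least $\frac12$, none of them succeeds. Therefore

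$$R\ge\tfrac14\Pr\big(\phi_{v_1}\ge\phi_u+\tfrac12\big).$$

For $\bot$, this gives $R\ge\frac14$. For an old move there are two possibilities.

- If $x_t-x_u\ge2$, the moves with $x_{v-1}\ge x_u+\frac12$ have total weight at least 1. So $R\ge\frac14(1-e^{-1}-D_j)\ge\frac18$.
- If $x_t-x_u<2$, then $\rho_u\ge e^{-4}$.

In every case the right side of (11) is less than $M$ for small $\kappa$.

**Step 4: Labels incomparable with $b_t$.** Let $b$ be such a label, and let $u<t$ be the largest index for which $b_u$ is a prefix of $b$. If another agent's move after $u$ succeeds, the reward is $-1$. Otherwise (5) applies as it did after move $u$. Write $B_u$ for the value of $B$ at that time. Then

$$q(b)\le M+\rho_uB_u(b)+\theta-(1-\rho_u).$$

We have $1-\rho_u\ge\alpha_t>2\theta$. By (10), it therefore suffices to show

$$\rho_uB_u(b)\le B(hj)+(1-\rho_u)/2.\tag{12}$$

Assume $B_u(b)>0$, and let $\sigma$ be the stage of $b$. Then $b$ and $h$ agree through block 6 of stage $\sigma-1$, and $j$ was updated in blocks 1–6 of that stage. Hence $\sigma\le\tau$.

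Suppose $\sigma<\tau$. Since $b$ lies in blocks 1–3, all of blocks 4–8 of stage $\sigma$ occur after $u$. Thus $1-\rho_u\ge w/2$, whereas $B_u(b)\le1.1\delta\le1.1\kappa w^2$. This proves (12).

Suppose $\sigma=\tau$. Let $\Sigma=O(w)$ be the weight of the eligible agents' moves in stage $\tau$ after $u$. Then $1-\rho_u\ge\Sigma/2$. Only these moves can make the rank of $hj$ exceed that of $b$. The last condition in (2), together with (6), gives $\ell(b)-\ell(hj)\le2.5\kappa\Sigma$. Therefore

$$\rho_uB_u(b)\le\frac{\ell(b)}w\Pr(v_1\in W(hj))\le B(hj)+3\kappa\Sigma,$$

which again proves (12). This completes the proof of Prop. 2. $\square$

### A.4 Proof of the Decoy Properties

Decoy rewards have absolute value at most $\frac12+O(\kappa)$. We claim that $q(\star)=M+\Lambda_j$. This holds initially, and $j$'s own moves change neither side. For a move $t$ by another agent, the claim follows from

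$$(1-\alpha_t)\Lambda_j(t-1)+\alpha_t\big(\Lambda_j(t-1)+z_j(t)\big)=\Lambda_j(t).$$

Eq. (8) now gives the stated range for the advantage. When $\Lambda_j=0$, the intended label is strictly better than the decoy by (10). Prop. 2 then shows that Eq. (1) follows the intended policies.

Set the slopes to zero at the last position of each stage. The weight of every other move is determined by its label, so slopes can be chosen to reach a target level exactly. By (6), these moves have weight at least $0.4\eta\beta(n/16-3)\ge w/6$ in each half-block. Slopes of size $\frac14$ therefore allow any change up to $w/24$. $\square$

### A.5 Proofs of the Lower Bounds

Constants may now depend on $\eta$, and $n$ is large. In each construction, the initial policy is the intended policy after one stage in the order $1,\dots,n$. We keep $\|g\|_p>\varepsilon$ throughout stages $2,\dots,N-1$, which gives $T_{p,\varepsilon}\ge N-2$. Note that

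$$N\asymp\frac1{n\beta^2},\qquad w^2\asymp\frac nN.\tag{13}$$

*Proof of Thm. 2.* Set

$$m=\Big\lceil\frac{n^{1/(p+1)}}{\kappa\eta}\Big\rceil,\qquad\ell=\kappa\beta\sqrt{n/m},\qquad\ell_\nu=\ell\,(1-1/m)^{\nu-1}\quad(\nu\le n/16).$$

The third condition in (2) holds because $\sum_\nu\ell_\nu^2\le m\ell^2$. The fourth holds before the cutoff because $1/m\le\kappa\eta$. It holds at the cutoff because $m=O(\sqrt n)$, so the last nonzero bonus is at most $\beta\sqrt n\,e^{-\Omega(\sqrt n)}$. Also $\ell_\nu\ge\ell/16$ for $\nu\le2m$.

In each stage after the first, raise the levels of the agents of ranks $1,\dots,m$ to

$$\Lambda^*=\eta m\ell/200$$

during the moves of ranks $m+1,\dots,2m$. This is possible because those moves have total weight at least $\eta m\ell/40\ge4\Lambda^*$. Hold the levels through the window, and return them to zero in the following half-block. This is possible because $\Lambda^*\le w/24$.

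An agent's level is positive only between its turn and the end of the same stage. By Prop. 3, every sequence of permutations therefore produces its intended policies.

From the end of one window until the move of rank $2m$ in the next stage, at least $n/2$ agents have gap at least $\ell/20$, by Prop. 2(b). From then until the end of the next window, $m$ agents have gap at least $\Lambda^*$. Since $m^{1+1/p}\ge n^{1/p}$, at all these times

$$\|g\|_p\ge\min\big\{(n/2)^{1/p}\ell/20,\ m^{1/p}\Lambda^*\big\}\ge\eta\,n^{1/p}\ell/200.$$

Choose $\beta$ so that the right side equals $2\varepsilon$. Then $N\asymp1/(m\ell^2)\asymp K$. By (13), the condition $w\le\kappa$ holds when $K\ge Cn$. Since $\delta\asymp(mN)^{-1/2}$, the condition $\delta\le\kappa w^2$ holds when $K\le n^{2+1/(p+1)}/C$. $\square$

*Proof of Thm. 3.* For both rules, use the following schedule. The agents updated in half-block $c$ have their levels raised to $\Lambda^*$ in half-block $c+1$, held in $c+2$, and returned to zero in $c+3$. Half-blocks are counted across stage boundaries. As long as the intended policies are followed, from stage 2 onward

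$$\|g\|_p\ge\lfloor n/16\rfloor^{1/p}\Lambda^*.$$

We choose $\beta$ so that the right side equals $2\varepsilon$.

**Cyclic rule.** Take all bonuses to be zero and $\Lambda^*=w/24$. Every agent has level zero at its turn. By (13), $N\asymp n^{1+2/p}/\varepsilon^2=K$. The conditions $w\le\kappa$ and $\beta\le\kappa w^2$ hold when $Cn\le K\le n^3/C$.

**Presorted rule.** Use the bonuses from the previous proof with $m=\lceil1/(\kappa\eta)\rceil$, and take $\Lambda^*=\ell/2$. Then $N\asymp\ell^{-2}\asymp n^{2/p}/\varepsilon^2=K$. Conditions (2) hold when $Cn\le K\le n^2/C$, and they imply $\Lambda^*\le w/24$.

At the start of a stage, every eligible agent has gap at least $0.8\ell$. Every other agent has gap at most $1.2\beta+\ell/2<0.8\ell$, since $\ell/\beta\asymp\sqrt n$. The rule therefore places the eligible agents in blocks 1–6 again, however it breaks ties.

The eligible agents' levels returned to zero by the end of half-block 15 of the previous stage. The other agents' levels return to zero by the end of half-block 3, before their turns in blocks 7–8. By induction and Prop. 3, the run follows the intended policies. $\square$
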